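\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\bm 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}
\title{One Critical Curve for Pure and Mixed Stabilizer-State Identification in Every Prime Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
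\maketitle

\begin{abstract}
Hayashi and Lu determined the optimal probability of identifying a pure $n$-qubit stabilizer state from $k$ copies, and its limit at fixed $k-n$. We strengthen their result in three ways. First, we obtain the exact Gram spectrum and the exact optimum for every prime local dimension $p$ and all $n,k$. Second, we extend the critical curve to mixed states. For the normalized projector of an unknown $[[n,\ell]]$ stabilizer code, the optimum is $P_\infty(k-n-\ell)+O(p^{-(n-\ell)/2})$, uniformly in $n,\ell,k$, where $P_\infty$ is an explicit series depending only on $p$. Each logical qudit therefore costs exactly one further copy. The same curve governs partial stabilizer learning for every growing target dimension. Third, for pure states and all $n,k$, we implement the optimal measurement to accuracy $\varepsilon$ with $\operatorname{poly}(n,k,\log(1/\varepsilon))$ gates.
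\end{abstract}

\section{Introduction}
A stabilizer code encodes $\ell$ qudits of prime dimension $p$ into $n$ qudits, and its normalized projector is a mixed stabilizer state. For $\ell=0$ one obtains the pure stabilizer states, of which there are
\begin{equation}
 N_n=p^n\prod_{j=1}^n(p^j+1).
\end{equation}
We ask how well a uniformly random state of this kind can be named, with all its eigenvalue labels, from $k$ copies. We show that whenever the number $n-\ell$ of stabilizer generators grows, the transition occurs at $k=n+\ell+O(1)$ and follows one explicit curve.

The closest work is that of Hayashi and Lu~\cite{HL}. For $p=2$ and $\ell=0$ they found the Gram spectrum through Clifford tensor-power duality, and deduced the finite optimum, its pointwise limit at fixed $k-n$, and the two tails of that limit. They left open both odd primes and an efficient implementation of the optimal measurement. Their earlier paper~\cite{HLpartial} gives the first-order threshold for all primes, also for a partial-learning task. It leaves open the window $k=n+O(1)$ and targets of sublinear dimension. We answer these questions for exact recovery and also treat mixed states.

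Among related learning results, Bell sampling~\cite{Montanaro} and state hidden-subgroup methods~\cite{Hinsche} find stabilizer groups from $O(n)$ copies. We know of no earlier determination of the leading constant for mixed states. Chang \emph{et al.}~\cite{Chang} identify pure qubit states in polynomial time, at failure probability below $1/8$, with a copy number within an additive constant of optimal. Inside the critical window such a constant changes the success probability by a constant amount. West \emph{et al.}~\cite{West} implement pretty-good measurements for highest-weight orbits of compact connected Lie groups, a setting that excludes the Clifford group. On the spectral side, Ref.~\cite{Zhu} treats third moments of qudit stabilizer states. Magni and Turkeshi~\cite{Magni} use dual polar graphs to diagonalize a different Gram matrix, that of the operators spanning the Clifford commutant.

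\section{Model and main results}
\label{sec:results}
Fix a prime $p$. Constants implied by $O(\cdot)$ depend on $p$ only. For $0\le\ell<n$ let $\Stab_{n,\ell}$ be the set of states $\Pi/p^\ell$, where $\Pi$ projects onto a joint eigenspace of $n-\ell$ independent commuting Pauli operators on $n$ qudits. Define
\begin{equation}
 P^*_{n,\ell,k}:=\max_{\{M_\rho\}}\frac1{|\Stab_{n,\ell}|}
 \sum_{\rho\in\Stab_{n,\ell}}\Tr(M_\rho\,\rho^{\otimes k}),
\end{equation}
the maximum being over all POVMs. Averaging a POVM over the Clifford group shows that this is also the minimax value. We abbreviate $\Stab_n=\Stab_{n,0}$ and $P^*_{n,k}=P^*_{n,0,k}$. Fix a unit vector $\ket x$ for each $x\in\Stab_n$, and let $H_{n,k}$ be the matrix with entries $\ip xy^k$.

Write $[j]=(p^j-1)/(p-1)$, and let $\gb nj$ count the $j$-dimensional subspaces of $\F_p^n$. Put $\bar p=p$ for odd $p$ and $\bar p=4$ for $p=2$. Let $\iota=1$ if $\bar p\mid k$ and $\iota=0$ otherwise. Using the Jacobi symbol, set
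\begin{equation}
 \delta:=\begin{cases}
 \left(\frac pk\right),&\iota=0,\ k\text{ odd},\\
 (-1)^{k(p-1)/4},&\iota=1,\ k\text{ even},\\
 0,&\text{otherwise},
 \end{cases}
 \qquad
 \alpha:=p^{(2+\iota+\delta)/2},\quad \beta:=p^{(2+\iota-\delta)/2}.
\end{equation}
For integers $a,b,\nu\ge0$ define
\begin{align}
 \lambda_{a,b}&:=\prod_{i=0}^{a-1}(1+\alpha p^{i-k/2})\prod_{i=0}^{b-1}(1-\beta p^{i-k/2}),\label{eq:lambda}\\
 w_{a,b}&:=\gb{a+b}{a}\frac{\alpha p^a+\beta p^b}{\alpha+\beta}
 \prod_{i=1}^a\frac1{1+p^{i+\delta}}\prod_{i=1}^b\frac1{1+p^{i-\delta}},\label{eq:w}\\
 F_\nu&:=\sum_{a+b=\nu}w_{a,b}\sqrt{\lambda_{a,b}}.
\end{align}
In every case $\alpha p^{-k/2}$ and $\beta p^{-k/2}$ are integer powers of $p$, and the second is at most one. Hence each $\lambda_{a,b}$ is either zero or at least $\prod_{i\ge1}(1-p^{-i})>1/4$.

\begin{theorem}[Exact spectrum and optimum for every prime]
\label{thm:spectrum}
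Let $n,k\ge1$.
\begin{enumerate}
\item If $\bar p\nmid k$, the eigenvalues of $H_{n,k}$ are $\lambda_{a,b}$, $a+b=n$, with multiplicities $N_nw_{a,b}$. Moreover $P^*_{n,k}=F_n^2$.
\item If $\bar p\mid k$, they are $\lambda_{a,b}$, $a+b=n-1$, with multiplicities $(1-p^{-n})N_nw_{a,b}$, together with $\lambda_{a,b}$, $a+b=n$, with multiplicities $p^{-n}N_nw_{a,b}$. Moreover
\[
 P^*_{n,k}=\bigl[(1-p^{-n})F_{n-1}+p^{-n}F_n\bigr]^2 .
\]
\end{enumerate}
Multiplicities of equal eigenvalues are added.
\end{theorem}

\begin{proof}[Proof sketch]
Split $H_{n,k}$ according to the modulus of its entries. The pieces satisfy a three-term recurrence whose only nontrivial coefficient is a one-qudit Gauss sum. Its generating functions factor as in Eq.~\eqref{eq:lambda}, and a trace identity fixes the weights. Section~\ref{sec:spectrum} and Appendix~\ref{app:spectrum} give the proof.
\end{proof}

The case $p=2$ is Theorem~1 of Ref.~\cite{HL} in another parametrization. For instance, $n=k=4$ gives $\bigl(\frac5{16}+\frac1{16\sqrt{45}}\bigr)^2=0.103566\ldots$, the value tabulated there.

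To describe the critical window, put
\begin{equation}
 \Theta:=\sum_{h\in\Z}p^{-h(h+1)/2},\qquad
 \pi_h:=\frac{p^{-h(h+1)/2}+p^{-h(h-1)/2}}{\Theta}.
\end{equation}
For $c\in\Z$ and $h\equiv c\pmod 2$ define
\begin{equation}
 \Lambda_h(c):=\prod_{i\le(h-c)/2}(1+p^i)\prod_{i\le-(h+c)/2}(1-p^i),
 \qquad
 P_\infty(c):=\Bigl[\sum_{h\equiv c\,(2)}\pi_h\sqrt{\Lambda_h(c)}\Bigr]^2 .
 \label{eq:curve}
\end{equation}
The products run over all integers $i$ up to the stated bound. Thus $\Lambda_h(c)>0$ for $h\ge2-c$, and $\Lambda_h(c)=0$ otherwise.

\begin{theorem}[Critical curve for pure and mixed states]
\label{thm:curve}
There is a constant $C_p$ such that, for all $0\le\ell<n$ and $k\ge1$,
\begin{equation}
 \bigl|P^*_{n,\ell,k}-P_\infty(k-n-\ell)\bigr|\le C_p\,p^{-(n-\ell)/2}.
 \label{eq:main}
\end{equation}
As $j\to\infty$,
\begin{equation}
 P_\infty(-j)\sim\frac{p^{-(j+1)(j+2)/2}}{\Theta},\qquad
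 1-P_\infty(j)\sim\frac{p^{2-j}}{4(p-1)}.
 \label{eq:tails}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Section~\ref{sec:limit} treats $\ell=0$. A mixed state has stabilizer purifications on $n+\ell$ qudits. Section~\ref{sec:mixed} converts its copies approximately into copies of a random such purification. It also shows that naming the marginal of a purification is hardly easier than naming the purification. Appendix~\ref{app:mixed} combines the two bounds.
\end{proof}

For $p=2$, Eq.~\eqref{eq:curve} is the curve of Ref.~\cite{HL}. For example, $n+\ell$ copies identify an $[[n,\ell]]$ qubit code with optimal probability tending to $0.17608\ldots$ whenever $n-\ell\to\infty$. Remark~\ref{rem:necessary} shows that the last condition cannot be dropped from the convergence to $P_\infty$.

The converse argument also applies to the partial-learning task of Ref.~\cite{HLpartial}. There the learner knows an isotropic subspace $W\le\F_p^{2n}$ of dimension $n-m$ and receives $k$ copies of $x\in\Stab_n$, with stabilizer subspace $L_x$. A valid report is an $m$-dimensional $K\le L_x\cap W^\perp$ with $K\cap W=0$, together with the eigenvalues of $x$ on $K$.

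\begin{corollary}[Partial learning]
\label{cor:partial}
For all $1\le m\le n$ and $k\ge1$, the optimal average and worst-case probabilities of a valid report both equal $P_\infty(k-n)+O(p^{-m/2})$.
\end{corollary}

For pure states the optimum is attained by the pretty-good measurement (PGM). Our last result makes it efficient.

\begin{theorem}[Efficient optimal measurement]
\label{thm:circuit}
There is a uniform family of circuits with $\operatorname{poly}(n,k,\log(1/\varepsilon))$ gates with the following property. On every unit vector in $\operatorname{span}\{\ket x^{\otimes k}:x\in\Stab_n\}$, the output distribution is within total variation distance $\varepsilon$ of that of the PGM. In particular, every $x\in\Stab_n$ is identified from $k$ copies with probability at least $P^*_{n,k}-\varepsilon$.
\end{theorem}

\section{Optimal measurement and Gram reduction}
\label{sec:gram}
We first fix notation and recall why the pure-state problem is spectral. Let $\omega=e^{2\pi i/p}$ and $\zeta=e^{2\pi i/\bar p}$. For $v=(a,b)\in\F_p^{2n}$ let $W_v=X^aZ^b$, so that $W_v^{\bar p}=I$. The Lagrangian subspace $L_x$ consists of the $v$ for which $\ket x$ is an eigenvector of $W_v$.

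We use the standard \emph{projection rule}. Let $\Pi$ project onto a joint eigenspace of an isotropic subspace $M$, and let $z\in\Stab_n$. If the eigenvalues of $\Pi$ and $z$ differ somewhere on $M\cap L_z$, then $\Pi\ket z=0$. Otherwise $\Pi\ket z$ is a multiple of a stabilizer state, with squared norm $p^{\dim(M\cap L_z)-\dim M}$.

Define $\Phi e_x=\ket x^{\otimes k}$ on $\C^{N_n}$, and put
\begin{equation}
 H=H_{n,k}=\Phi^\dagger\Phi,\qquad G=\sqrt H,\qquad V=\Phi^\dagger(\Phi\Phi^\dagger)^{-1/2},
\end{equation}
with the inverse taken on the support. Then $V\Phi=G$ and $\Phi=V^\dagger G$. The PGM applies $V$ and measures in the basis $e_x$. A Clifford unitary $C$ acts on $\C^{N_n}$ by $\widehat Ce_x=\xi^ke_y$ when $C\ket x=\xi\ket y$. This unitary commutes with $H$ and $G$. The next lemma is known~\cite{Eldar,HL}.

\begin{lemma}[PGM optimality]
\label{lem:pgm}
Every diagonal entry of $G$ equals $g:=\Tr G/N_n$. The PGM identifies each state with probability $g^2$, and $P^*_{n,k}=g^2$.
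\end{lemma}

\begin{proof}
Clifford transitivity gives the constant diagonal, and $V\Phi=G$ gives the PGM value. Since $\|G^{1/2}e_x\|^2=g$, we have $Ge_xe_x^\dagger G\le gG$. So no POVM exceeds $g\Tr G/N_n$.
\end{proof}

\section{Distance operators and the finite spectrum}
\label{sec:spectrum}
By Lemma~\ref{lem:pgm}, Theorem~\ref{thm:spectrum} only requires the spectrum of $H$. Define Hermitian matrices $A_j$ by
\begin{equation}
 A_j(x,y):=\begin{cases}(p^{j/2}\ip xy)^k,&|\ip xy|^2=p^{-j},\\0,&\text{otherwise}.\end{cases}
\end{equation}
Then $A_0=I$, $A_j=0$ unless $0\le j\le n$, and $H=\sum_jp^{-jk/2}A_j$. Each $A_j$ commutes with every $\widehat C$.

If $\iota=0$, let $\cE_n=\C^{N_n}$. If $\iota=1$, then $v\mapsto\widehat W_v$ is a representation of $\F_p^{2n}$, and we let $\cE_n$ be its fixed space. We set $\cE_0=\C$ and $H_{0,k}=1$.

\begin{lemma}[Pauli sectors]
\label{lem:sectors}
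For $j\ge1$, $\Tr(A_j|_{\cE_n})=0$. If $\iota=1$, then $\dim\cE_n=p^{-n}N_n$, and the restriction of $H_{n,k}$ to $\cE_n^\perp$ is a direct sum of copies of $H_{n-1,k}|_{\cE_{n-1}}$.
\end{lemma}

\begin{lemma}[Three-term recurrence]
\label{lem:recurrence}
On $\cE_n$, for $0\le j\le n$,
\begin{equation}
 A_1A_j=\alpha\beta p^{j-1}[n-j+1]A_{j-1}+(\alpha-\beta)[j]A_j+[j+1]A_{j+1}.
 \label{eq:recurrence}
\end{equation}
\end{lemma}

Up to scaling, this is the recurrence of the $q$-Krawtchouk polynomials attached to dual polar graphs~\cite{Stanton}, although the entries of $A_j$ are phases depending on $k$. Its solution is classical, and we include a short derivation.

\begin{proposition}[Eigenvalues and multiplicities]
\label{prop:solve}
The eigenvalues of $H_{n,k}|_{\cE_n}$ are $\lambda_{a,b}$, $a+b=n$, with multiplicities $w_{a,b}\dim\cE_n$. Also $\sum_{a+b=n}w_{a,b}=\sum_{a+b=n}w_{a,b}\lambda_{a,b}=1$.
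\end{proposition}

Appendix~\ref{app:spectrum} proves these three statements. Theorem~\ref{thm:spectrum} follows from Proposition~\ref{prop:solve} and Lemmas~\ref{lem:pgm} and~\ref{lem:sectors}.

\section{Uniform fixed-offset limit and tails}
\label{sec:limit}
The passage to mixed states needs an estimate for pure states that is uniform in the offset. This is available because, in suitable indices, the eigenvalues differ from their limits by one common factor.

\begin{proposition}[Uniform pure-state limit]
\label{prop:limit}
For all $n,k\ge1$ and $c\in\Z$,
\begin{equation}
 \sqrt{P^*_{n,k}}=\sqrt{P_\infty(k-n)}+O(p^{-n/2}),\qquad P_\infty(c)\le\min\{1,p^c\}.
\end{equation}
The tail laws~\eqref{eq:tails} hold.
\end{proposition}

The proof is in Appendix~\ref{app:limit}.

\section{Mixed states}
\label{sec:mixed}
We now compare $\Stab_{n,\ell}$ with $\Stab_{n+\ell}$ in both directions.

\subsection{Approximate stabilizer purification}
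Random purification channels turn copies of a mixed state into copies of a random purification~\cite{TWZ,PSTW}. They have been extended to other symmetries~\cite{WW}, and a structured version was used for stabilizer cloning~\cite{BCM}. We follow their construction. The obstacle is that the commutant of Clifford tensor powers is in general larger than the algebra generated by the stochastic orthogonal group. We remove a small subspace, after which the two algebras agree. The resulting pairing of irreducible representations is related to the one in Ref.~\cite{MG}.

\begin{proposition}[Achievability]
\label{prop:purify}
For all $1\le\ell<n$ and $k\ge1$,
\[
 \sqrt{P^*_{n,\ell,k}}\ge\sqrt{P^*_{n+\ell,k}}-\sqrt{2p^{2\ell-k}}.
\]
\end{proposition}

\subsection{Identification of a class of states}
All purifications of one code state share $n-\ell$ stabilizer generators. The converse uses only this property.

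\begin{proposition}[Converse for classes]
\label{prop:classes}
Let $1\le m\le n$ and $k\ge1$. Let $\mathcal B$ be a family of disjoint subsets of $\Stab_n$, each lying in a joint eigenspace of $m$ independent commuting Pauli operators. If $M_B\ge0$ and $\sum_BM_B\le I$, then
\begin{equation}
 \frac1{N_n}\sum_{B\in\mathcal B}\sum_{x\in B}\langle x|^{\otimes k}M_B\ket x^{\otimes k}
 \le P_\infty(k-n)+O(p^{-m/2}).
 \label{eq:classes}
\end{equation}
\end{proposition}

Appendix~\ref{app:mixed} proves both propositions, Theorem~\ref{thm:curve}, and Corollary~\ref{cor:partial}.

\begin{remark}[The number of generators must grow]
\label{rem:necessary}
Fix $m=n-\ell$. By Propositions~\ref{prop:limit} and~\ref{prop:purify}, there is $c_0$ with $P^*_{n,\ell,n+\ell+c_0}\ge1/4$ for all large $n$. Every code state is at most $p^m$ times the maximally mixed state, so $P^*_{n,\ell,k+1}\le p^mP^*_{n,\ell,k}$. Hence $\liminf_nP^*_{n,\ell,n+\ell-j}\ge p^{-m(c_0+j)}/4$. By Eq.~\eqref{eq:tails}, this exceeds $P_\infty(-j)$ for large $j$.
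\end{remark}

\section{A circuit for the optimal measurement}
\label{sec:circuit}
It remains to implement $V$. We split $\Phi$ into blocks of order at most $n+1$ by efficient changes of basis. The first two are a Fourier transform over quadratic phases and a compression of the resulting fibres. Chang \emph{et al.}~\cite{Chang} use these steps for qubit states of full support. The PGM couples all supports, so we also need a transform on the lattice of supports.

\subsection{Fourier blocks and fibres}
Let $\cV$ be the space of affine functions $\F_p^n\to\F_p$. Squaring is a well-defined map $\F_p\to\Z_{\bar p}$. Let $\cQ$ be the additive group of $\Z_{\bar p}$-valued functions generated by the squares $l^2$, $l\in\cV$. Nonempty affine subspaces of $\F_p^n$ are the zero sets $Z(U)$ of subspaces $U\le\cV$ with $1\notin U$. Let $\cQ_U$ consist of the restrictions of $\cQ$ to $Z(U)$ that vanish at its lexicographically first point. It has order $p^{d(d+3)/2}$, where $d=n-\dim U$. By the standard normal form~\cite{DDM,Gross}, each stabilizer state occurs exactly once among the vectors
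\begin{equation}
 |Z(U)|^{-1/2}\sum_{u\in Z(U)}\zeta^{f(u)}\ket u,\qquad f\in\cQ_U.
 \label{eq:normal}
\end{equation}
We use these representatives and write $e_{U,f}$ for their labels.

Let $\eta$ range over the homomorphisms $\cQ\to\Z_{\bar p}$ with $\eta(1)=k$, and put
\[
 R_\eta:=\{l\in\cV:\eta((l+l')^2)=\eta(l'^2)\text{ for all }l'\in\cV\},\qquad
 \cL_\eta:=\{U\le R_\eta:1\notin U\}.
\]
A tuple $X=(u_1,\dots,u_k)$ of points determines the homomorphism $\eta_X(f)=\sum_if(u_i)$ and the space $U_X$ of affine functions vanishing at every $u_i$. Let $\cO_{\eta,U}=\{X:\eta_X=\eta,\ U_X=U\}$. Write $\ket{\cO_{\eta,U}}$ for its normalized uniform superposition, taken to be zero if the set is empty.

\begin{lemma}[Block form]
\label{lem:block}
The vectors $\ket{\eta,U}:=|\cQ_U|^{-1/2}\sum_{f\in\cQ_U}\zeta^{-\eta(f)}e_{U,f}$, with $U\in\cL_\eta$, are well defined and form an orthonormal basis of $\C^{N_n}$. Moreover
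\begin{equation}
 \Phi\ket{\eta,U}=\frac{|\cQ_U|^{1/2}}{|Z(U)|^{k/2}}
 \sum_{U\subseteq U'\in\cL_\eta}|\cO_{\eta,U'}|^{1/2}\ket{\cO_{\eta,U'}}.
 \label{eq:block}
\end{equation}
\end{lemma}

Call an isometry \emph{efficient} if a uniform circuit of size $\operatorname{poly}(n,k,\log(1/\varepsilon))$ implements it to accuracy $\varepsilon$, coherently in its control registers and with ancillas restored.

\begin{lemma}[Fibre compression]
\label{lem:fibre}
For $U\in\cL_\eta$, the number $|\cO_{\eta,U}|$ depends only on $\eta$ and $\dim U$, and is computable in polynomial time. The isometry $\ket{\cO_{\eta,U}}\mapsto\ket{\eta,U}$, defined on nonempty fibres, is efficient.
\end{lemma}

\subsection{The lattice of supports}
On the span of a family of subspaces, let $E$ send $\ket U$ to the sum of all members that contain $U$ and have dimension $\dim U+1$. Srinivasan~\cite{Srinivasan} constructed an orthogonal Jordan basis for $E$ on the full subspace lattice by recursion. We run that recursion as a circuit, in the manner of the Schur transform~\cite{BCH}.

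\begin{lemma}[Chain transform]
\label{lem:chain}
The space $\C[\cL_\eta]$ has an orthonormal basis $\ket{\sigma,j}$, with $j$ running over an interval for each $\sigma$, such that $\ket{\sigma,j}$ is supported on $j$-dimensional subspaces and $E\ket{\sigma,j}=\sqrt{c_{\sigma,j}}\,\ket{\sigma,j+1}$. The $c_{\sigma,j}$ are integers, vanish at the top of the interval, and are computable in polynomial time, as are the intervals. The change to this basis is efficient.
\end{lemma}

Appendix~\ref{app:circuit} proves these lemmas and Theorem~\ref{thm:circuit}.

\section{Conclusion}
One recurrence gives the stabilizer Gram spectrum for every prime and every number of copies, and the corresponding optimal measurement has a polynomial-size circuit. The critical curve obtained from this spectrum also governs stabilizer codes, after a shift by the number of logical qudits, and partial learning with a growing target.

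For mixed states our formula has an explicit error order but is not exact at finite size. We have not determined the limiting behavior when $n-\ell$ stays bounded, which differs from $P_\infty$ by Remark~\ref{rem:necessary}. We also do not know an efficient circuit for the purification map. Together with Theorem~\ref{thm:circuit}, such a circuit would attain the mixed-state curve in polynomial time.

\appendices
\section{The finite spectrum}
\label{app:spectrum}

\subsection{Proof of Lemma~\ref{lem:sectors}}
Decompose $\C^{N_n}$ into the blocks $\operatorname{span}\{e_x:L_x=L\}$. For $j\ge1$ the diagonal blocks of $A_j$ vanish, while the projector onto $\cE_n$ is block diagonal. This gives the trace statement.

Let $\iota=1$. Then $\widehat W_ve_x=e_x$ for $v\in L_x$, so the block of $L$ is the regular representation of $\F_p^{2n}/L$. It contains once each character $v\mapsto\omega^{\langle w,v\rangle}$ with $w\in L$, where the pairing is symplectic. Taking $w=0$ gives $\dim\cE_n=p^{-n}N_n$.

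The eigenspaces with $w\ne0$ are $H$-invariant and are permuted transitively by the operators $\widehat C$. So we may assume that $W_w$ is $Z$ on the last qudit. The states with $w\in L_x$ are then the products $\ket{x'}\ket u$, with $x'\in\Stab_{n-1}$ and $u\in\F_p$. With these representatives, the compression of $H_{n,k}$ to their labels is $H_{n-1,k}\otimes I_p$. The eigenspace of $w$ is $\cE_{n-1}$ tensored with one Fourier vector. This proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:recurrence}}
\emph{Step 1: one qudit.} The $p^2$ stabilizer states unbiased to $\ket0$ are $\ket y=p^{-1/2}\sum_u\zeta^{f(u)}\ket u$. Here $f(u)=au^2+bu$ with $a,b\in\F_p$ for odd $p$, and $f(u)=au$ with $a\in\Z_4$ for $p=2$. Those with $a$ a unit are unbiased to $\ket+$. The others equal $\ket+$ or are orthogonal to it. Put
\[
 \gamma:=\sum_{y:\ a\text{ a unit}}\bigl(\sqrt p\,\ip y+\bigr)^k .
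\]
For $p=2$ this is $2\cos(\pi k/4)$. For odd $p$, let $\epsilon_p=p^{-1/2}\sum_u\omega^{u^2}$, so that $\epsilon_p^2=\left(\frac{-1}p\right)$. Replacing $f$ by $-f$ and completing the square gives
\[
 \gamma=\epsilon_p^k\sum_{a\ne0}\Bigl(\frac ap\Bigr)^k\sum_b\omega^{-kb^2/(4a)} .
\]
The inner sum is $p$ if $p\mid k$, and $\left(\frac{-ka}p\right)\epsilon_p\sqrt p$ otherwise. In the first case, $\gamma$ vanishes for odd $k$ and equals $\epsilon_p^kp(p-1)$ for even $k$. In the second, it vanishes for even $k$, and quadratic reciprocity gives $\left(\frac pk\right)(p-1)\sqrt p$ for odd $k$. Thus for all $p$ and $k$,
\[
 \gamma=\delta(p-1)p^{(1+\iota)/2}=\alpha-\beta .
\]
Also, for $u\ne0$ the value $f(u)$ is uniform on $\Z_{\bar p}$. Summing over all $p^2$ states therefore gives
\begin{equation}
 \sum_y\bigl(p\ip0y\ip yu\bigr)^k=\iota p^2\qquad(u\ne0).
 \label{eq:shift}
\end{equation}

\emph{Step 2: reduction to one qudit.} Fix $x$. For a hyperplane $M<L_x$, let $\mathcal C_M$ be the joint eigenspace of $M$ containing $\ket x$. A Clifford unitary identifies it with one qudit, with $\ket x=\ket0$. The states $y$ with $A_1(x,y)\ne0$ are partitioned by $M=L_x\cap L_y$. Those belonging to $M$ are the $p^2$ states of Step~1 in $\mathcal C_M$. Let $s_M(z)$ be the sum of $A_1(x,y)A_j(y,z)$ over them. The summands do not depend on the phase of $\ket y$, and
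\[
 (A_1A_j\psi)(x)=\sum_z\sum_Ms_M(z)\psi(z).
\]
For given $z$ let $d=n-\dim(L_x\cap L_z)$. There are two kinds of hyperplane.

\emph{Step 3: the $[d]$ hyperplanes containing $L_x\cap L_z$.} By the projection rule, $\ket z$ has a nonzero projection onto $\mathcal C_M$ exactly when $\ip xz\ne0$. The projection then has squared norm $p^{1-d}$, while $|\ip xz|^2=p^{-d}$. It is therefore unbiased to $\ket0$, and we may choose the identification to make it proportional to $\ket+$. Then $\ip xy\ip yz=\ip xz\ip y+$. Separating $y=+$ from the states unbiased to $\ket+$ gives
\[
 s_M(z)=A_{j+1}(x,z)+\gamma A_j(x,z).
\]
These terms can be nonzero only for $d=j+1$ and $d=j$, respectively. Summing over $M$ gives the last two terms of Eq.~\eqref{eq:recurrence}.

\emph{Step 4: the other $p^d[n-d]$ hyperplanes.} Now $L_x=M+(L_x\cap L_z)$. A nonzero projection of $\ket z$ is thus a multiple of a basis state $\ket u$ of $\mathcal C_M$, and its squared norm is $p^{-d}$. Every $y$ has $|\ip yz|^2=p^{-d-1}$. If $u=0$, which means $\ip xz\ne0$, then $\ip xy\ip yz=\ip xz/p$ and
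\[
 s_M(z)=p^2A_{j-1}(x,z).
\]
The terms with $u=0$ therefore contribute $p^2p^{j-1}[n-j+1]A_{j-1}$.

For each $M$ and $u\ne0$, fix a Pauli operator $W_v$ that preserves $\mathcal C_M$ and maps $\ket0$ to a multiple of $\ket u$. The multiplier is a $\bar p$th root of unity, because $W_v$ acts as a one-qudit Pauli operator with $W_v^{\bar p}=I$. The relation $\ket z=\xi W_v\ket{z_0}$, with $|\xi|=1$, is a bijection between the states $z$ of this step with outcome $u$ and the states $z_0$ with outcome $0$. Equation~\eqref{eq:shift} gives $s_M(z)=\iota\xi^ks_M(z_0)$. If $\iota=0$, these terms vanish. If $\iota=1$ and $\psi\in\cE_n$, then $\psi(z)=\xi^{-k}\psi(z_0)$, so each $u$ contributes as much as $u=0$. In both cases the total coefficient is $p^{2+\iota}p^{j-1}[n-j+1]$, and $p^{2+\iota}=\alpha\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:solve}}
By Eq.~\eqref{eq:recurrence}, each $A_j$ is a polynomial in $A_1$ on $\cE_n$. On an eigenspace of $A_1$ with eigenvalue $\vartheta$, it acts as a scalar $c_j$, with $c_0=1$. The vector $(c_0,\dots,c_n)$ is an eigenvector, with eigenvalue $\vartheta$, of the tridiagonal matrix defined by Eq.~\eqref{eq:recurrence}. For $f(t)=\sum_jc_jt^j$, comparison of coefficients shows that this eigenvector equation is equivalent to
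\[
 (1+\alpha t)(1-\beta t)f(pt)=\bigl(1+((p-1)\vartheta+\alpha-\beta)t-\alpha\beta p^nt^2\bigr)f(t).
\]
For $a+b=n$, the polynomial
\[
 f_{a,b}(t)=\prod_{i=0}^{a-1}(1+\alpha p^it)\prod_{i=0}^{b-1}(1-\beta p^it)
\]
is a solution with $\vartheta=\alpha[a]-\beta[b]$. These $n+1$ values are distinct. Hence the $f_{a,b}$ are linearly independent and exhaust the solutions with $f(0)=1$. On the corresponding eigenspace, $H$ acts as $f_{a,b}(p^{-k/2})=\lambda_{a,b}$.

Let $D_{a,b}$ be the dimension of that eigenspace. Lemma~\ref{lem:sectors} gives $\sum_{a+b=n}D_{a,b}f_{a,b}(t)=\dim\cE_n$. By linear independence it suffices to prove
\begin{equation}
 \sum_{a+b=n}w_{a,b}f_{a,b}(t)=1 .
 \label{eq:mean}
\end{equation}
This holds for $n=0$, and it follows by induction from the two identities
\[
 f_{a,b}=\frac{\beta p^bf_{a+1,b}+\alpha p^af_{a,b+1}}{\alpha p^a+\beta p^b},\qquad
 w_{a,b}=\frac{\beta p^b\,w_{a-1,b}}{\alpha p^{a-1}+\beta p^b}+\frac{\alpha p^a\,w_{a,b-1}}{\alpha p^a+\beta p^{b-1}},
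\]
where the second is for $a+b\ge1$ and weights with a negative index are zero. The first is immediate. Since $\alpha/\beta=p^\delta$, the second reduces to
\[
 (\alpha p^a+\beta p^b)\gb na=p^b(\beta+\alpha p^a)\gb{n-1}{a-1}+p^a(\alpha+\beta p^b)\gb{n-1}a .
\]
The coefficients of $\alpha$ and $\beta$ here are the two Pascal rules for Gaussian binomials. Finally, $t=0$ and $t=p^{-k/2}$ in Eq.~\eqref{eq:mean} give the two stated sums. \qed

\section{The uniform limit and tails}
\label{app:limit}
We prove Proposition~\ref{prop:limit}. All sums over $h$ below are restricted to $h\equiv c\pmod2$.

\emph{Step 1: the limiting weights.} The involution $h\mapsto-1-h$ shows that each parity class contributes half of the series for $\Theta$. Also $\pi_{-h}=\pi_h$ and $\Theta\pi_hp^h=p^{-h(h-1)/2}+p\cdot p^{-(h-1)(h-2)/2}$. Hence
\begin{equation}
 \sum_h\pi_h=1,\qquad\sum_h\pi_hp^{\pm h}=\frac{p+1}2 .
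 \label{eq:moments}
\end{equation}

\emph{Step 2: comparison with the finite spectrum.} Put $c=k-n$ and $\nu=n-\iota$. Index the pairs with $a+b=\nu$ by $h=a-b+\delta$, which has the parity of $c$. The largest exponents in the two products of Eq.~\eqref{eq:lambda} are $(h-c)/2$ and $-(h+c)/2$. Therefore
\[
 \Lambda_h(c)=\theta\lambda_{a,b},\qquad
 \theta:=\prod_{i\ge1}(1+\alpha p^{-i-k/2})(1-\beta p^{-i-k/2})=1+O(p^{-k/2}),
\]
and $\theta>1/4$.

Let $Q_j^\pm=\prod_{i=1}^j(1\pm p^{-i})$, with $Q^+_{-1}=1/2$. Then $\gb\nu a=p^{ab}Q_\nu^-/(Q_a^-Q_b^-)$. For $\delta\in\{0,1\}$,
\[
 (1+p^\delta)\prod_{i=1}^a(1+p^{i+\delta})\prod_{i=1}^b(1+p^{i-\delta})
 =2p^{\binom{a+\delta+1}2+\binom{b-\delta+1}2}Q^+_{a+\delta}Q^+_{b-\delta}.
\]
Substitution in Eq.~\eqref{eq:w} gives
\[
 w_{a,b}=\pi_h\,\frac{\Theta\,Q_\nu^-}{2Q_a^-Q_b^-Q^+_{a+\delta}Q^+_{b-\delta}} .
\]
The same formula holds for $\delta=-1$, by the symmetry $(a,b,\delta)\mapsto(b,a,-\delta)$. Gauss's triangular-number identity says that $\Theta=2(Q_\infty^+)^2Q_\infty^-$. The products $Q_j^\pm$ are bounded away from zero and equal $Q^\pm_\infty(1+O(p^{-j}))$, and $\min\{a,b\}\ge(n-|h|)/2-1$.

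Write $w_h=w_{a,b}$, and put $w_h=0$ when $h$ corresponds to no pair; in that case $|h|\ge n$. For all $h$ we obtain
\begin{equation}
 w_h=O(\pi_h),\qquad|w_h-\pi_h|=O\bigl(\pi_hp^{(|h|-n)/2}\bigr).
 \label{eq:werror}
\end{equation}

\emph{Step 3: the uniform estimate.} Proposition~\ref{prop:solve} gives $\sum_hw_h\Lambda_h(c)=\theta$. Let $n\to\infty$ at fixed $c$. Fatou's lemma shows that $\sum_h\pi_h\Lambda_h(c)$ is finite, and dominated convergence then gives
\begin{equation}
 \sum_h\pi_h\Lambda_h(c)=1 .
 \label{eq:norm}
\end{equation}
By Cauchy--Schwarz and Eq.~\eqref{eq:moments},
\begin{equation}
 P_\infty(c)\le\sum_{h\ge2-c}\pi_h\le\min\{1,p^c\}.
 \label{eq:upper}
\end{equation}
Return to arbitrary $n,k$. Equations~\eqref{eq:moments}--\eqref{eq:norm} and Cauchy--Schwarz give
\[
 \bigl|\sqrt\theta F_\nu-\sqrt{P_\infty(c)}\bigr|
 \le O(p^{-n/2})\Bigl(\sum_h\pi_hp^{|h|}\Bigr)^{1/2}=O(p^{-n/2}).
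\]
Moreover $|\theta^{-1/2}-1|\sqrt{P_\infty(c)}=O(p^{-k/2}p^{c/2})=O(p^{-n/2})$. Finally, every $F_j$ lies in $[0,1]$, so Theorem~\ref{thm:spectrum} gives $|\sqrt{P^*_{n,k}}-F_\nu|\le p^{-n}$. This proves the uniform estimate.

\emph{Step 4: the left tail.} The first nonzero term of Eq.~\eqref{eq:curve} and Eq.~\eqref{eq:upper} give
\[
 \pi_{j+2}^2\Lambda_{j+2}(-j)\le P_\infty(-j)\le\sum_{h\ge j+2}\pi_h .
\]
Here $\Lambda_{j+2}(-j)=2p^{(j+1)(j+2)/2}Q^+_{j+1}Q^+_\infty Q^-_\infty\sim1/\pi_{j+2}$. Both bounds are thus asymptotic to $p^{-(j+1)(j+2)/2}/\Theta$.

\emph{Step 5: the right tail.} As in Ref.~\cite{HL}, the first moment removes the linear term. By Eqs.~\eqref{eq:moments} and~\eqref{eq:norm},
\[
 1-\sqrt{P_\infty(c)}=\frac12\sum_h\pi_h\bigl(\sqrt{\Lambda_h(c)}-1\bigr)^2 .
\]
With $z=p^{-c/2}$ we have $\Lambda_h(c)=\prod_{i\ge0}(1+zp^{h/2-i})(1-zp^{-h/2-i})$. Hence $(\sqrt{\Lambda_h}-1)/z\to\frac p{2(p-1)}(p^{h/2}-p^{-h/2})$ as $z\to0$. For $z\le1$, expanding the product gives
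\[
 \frac{|\sqrt{\Lambda_h}-1|}z\le\frac{|\Lambda_h-1|}z\le\prod_{i\ge0}(1+p^{h/2-i})(1+p^{-h/2-i})=p^{h^2/8+O(|h|+1)} .
\]
The square of this bound is summable against $\pi_h$. Also $\sum_h\pi_h(p^{h/2}-p^{-h/2})^2=p-1$ for both parities. Dominated convergence gives $1-\sqrt{P_\infty(c)}\sim p^{2-c}/(8(p-1))$, which is the second tail law. \qed

\section{Mixed states and partial learning}
\label{app:mixed}

\subsection{Proof of Proposition~\ref{prop:purify}}
Let $O_k$ be the group of invertible $k\times k$ matrices over $\F_p$ that fix the all-ones vector $\one$ and preserve $q(x)=\sum_ix_i^2\in\Z_{\bar p}$. Label the computational basis of $\mathcal H_r=(\C^{p^r})^{\otimes k}$ by $k\times r$ matrices. Then $O_k$ permutes this basis by left multiplication. We use Theorem~5.6 of Gross, Nezami, and Walter~\cite{GNW}: \emph{for every prime $p$ and all $r,k\ge1$, the $O_k$-fixed subspace of $\mathcal H_r$ is the span of the vectors $\ket y^{\otimes k}$, $y\in\Stab_r$.}

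\emph{Step 1: the commutant on the reference.} Let $\mathcal A$ be the commutant of $O_k$ on $\mathcal H_\ell$. The action is real, so vectorization identifies $\mathcal A$ with the fixed subspace of $\mathcal H_{2\ell}$. Thus $\mathcal A$ is spanned by the operators $K^{\otimes k}$, where $K$ is the $p^\ell\times p^\ell$ coefficient matrix of a $2\ell$-qudit stabilizer state. Up to scalars, these $K$ include all Clifford unitaries and all eigenprojectors of Pauli operators.

If such a state has a nonscalar stabilizer supported on its first half, the range of $K$ lies in an eigenspace of a nonscalar Pauli operator. Otherwise the state is maximally entangled. In that case its Lagrangian projects bijectively onto each half, so $K$ is proportional to a Clifford unitary.

Let $\mathcal N\subseteq\mathcal H_\ell$ be the sum of the spaces $\mathcal C^{\otimes k}$, where $\mathcal C$ runs over the $p[2\ell]$ eigenspaces of nonscalar Pauli operators. Then
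\begin{equation}
 \frac{\dim\mathcal N}{\dim\mathcal H_\ell}\le p[2\ell]\,p^{-k}\le2p^{2\ell-k}.
 \label{eq:small}
\end{equation}
Each summand is the range of an element of $\mathcal A$, so $\mathcal N$ is $O_k$-invariant. It is also $\mathcal A$-invariant: Clifford tensor powers permute the summands, and the other spanning operators map into $\mathcal N$.

Write $\mathcal H_\ell=\bigoplus_\tau V_\tau\otimes\mathcal M_\tau$ for the isotypic decomposition under $O_k$. By the two invariances, $\mathcal N^\perp$ is the sum of the full components with $\tau$ in some set $T$. Let $\Pi_0$ project onto it. The algebra $\Pi_0\mathcal A=\bigoplus_{\tau\in T}I\otimes\operatorname{End}(\mathcal M_\tau)$ is spanned by the operators $\Pi_0C^{\otimes k}$ with $C$ Clifford. Hence the $\mathcal M_\tau$, $\tau\in T$, are irreducible and pairwise inequivalent Clifford modules.

\emph{Step 2: the purification map.} Write $\mathcal H_n=\bigoplus_\tau\overline V_\tau\otimes\mathcal M'_\tau$. Let $y\in\Stab_{n+\ell}$ purify $\rho\in\Stab_{n,\ell}$; one exists by encoding halves of $\ell$ Bell pairs. Since $\ket y^{\otimes k}$ is $O_k$-fixed,
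\[
 \ket y^{\otimes k}=\sum_\tau\ket{\Gamma_\tau}\ket{\psi_\tau},
\]
where $\Gamma_\tau$ is the invariant unit vector of $\overline V_\tau\otimes V_\tau$ and $\psi_\tau\in\mathcal M'_\tau\otimes\mathcal M_\tau$. Put $\sigma_\tau=\Tr_{\mathcal M_\tau}|\psi_\tau\rangle\langle\psi_\tau|$. This operator is obtained from $\rho^{\otimes k}$ by projecting onto $\overline V_\tau\otimes\mathcal M'_\tau$ and discarding $\overline V_\tau$.

Let $\ket{y_C}=(I\otimes C)\ket y$ for a uniformly random Clifford unitary $C$ on the reference. Step~1 and Schur's lemma give
\[
 \mathbb E_C\,\Pi_0|y_C\rangle\langle y_C|^{\otimes k}\Pi_0
 =\bigoplus_{\tau\in T}|\Gamma_\tau\rangle\langle\Gamma_\tau|\otimes\sigma_\tau\otimes\frac{I_{\mathcal M_\tau}}{\dim\mathcal M_\tau}.
\]
The right side is the image of $\rho^{\otimes k}$ under a trace-nonincreasing completely positive map that does not depend on $\rho$.

\emph{Step 3: decoding.} Apply this map, perform the PGM for $\Stab_{n+\ell}$, and report the marginal of the outcome. The success probability is at least $\mathbb E_C\bigl|e_{y_C}^\dagger V\Pi_0\ket{y_C}^{\otimes k}\bigr|^2$. The reference marginal of $y_C$ is maximally mixed, so Eq.~\eqref{eq:small} gives $\|(I-\Pi_0)\ket{y_C}^{\otimes k}\|^2\le2p^{2\ell-k}$. Lemma~\ref{lem:pgm} and the triangle inequality finish the proof. \qed

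\subsection{Proof of Proposition~\ref{prop:classes}}
The maximum of the left side of Eq.~\eqref{eq:classes} is nondecreasing in $k$. At $k=\lceil n-m/2\rceil$ we have $P_\infty(k-n)=O(p^{-m/2})$. So it suffices to treat $k\ge n-m/2$. Let $G_B$ and $H_B$ be the principal submatrices of $G$ and $H$ on $B$.

\emph{Step 1: these submatrices are nearly scalar.} Fix $x\in B$, and let $M\le L_x$ be the $m$-dimensional isotropic subspace attached to $B$. For $y\in\Stab_n$, let $I_y\le L_x\cap L_y$ be the subspace on which $x$ and $y$ have equal eigenvalues. It is proper in $L_x$ if $y\ne x$. It has codimension $j$ if $|\ip xy|^2=p^{-j}$. It contains $M$ if $y\in B$.

The Clifford unitaries fixing $x$ preserve $|G_{xy}|$ and $|H_{xy}|$, and they induce all of $\mathrm{GL}(L_x)$. As $y$ runs over an orbit, $I_y$ is therefore uniform among the subspaces of some codimension $j$. It contains $M$ with probability $\gb{n-m}j/\gb nj\le p^{-jm}$. Since $\sum_y|G_{xy}|^2=H_{xx}=1$,
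\begin{equation}
 \sum_{y\in B\setminus\{x\}}|G_{xy}|^2\le p^{-m}.
 \label{eq:Grow}
\end{equation}
Exactly $p^{j(j+3)/2}\gb nj$ states have squared overlap $p^{-j}$ with $x$, as one sees from Eq.~\eqref{eq:normal} with $x=\ket{0^n}$. The $q$-binomial theorem and $k\ge n-m/2$ now give
\begin{equation}
 \sum_{y\in B\setminus\{x\}}|H_{xy}|^2\le\sum_{j\ge1}p^{j(j+3)/2}\gb njp^{-j(k+m)}
 =\prod_{i=0}^{n-1}(1+p^{i+2-k-m})-1=O(p^{-m/2}).
 \label{eq:Hrow}
\end{equation}

\emph{Step 2: an operator bound.} Let $g=\sqrt{P^*_{n,k}}$ and $\xi=p^{-m/2}/g$. Put $\phi(s)=1-(g+\xi)/s$ for $s>g+\xi$, and $\phi(s)=0$ otherwise. For $s\ge0$,
\[
 \phi(s)^2\le\phi(s)\le\frac{\max\{s-g-\xi,0\}}g\le\frac{(s-g)^2}{4\xi g}.
\]
The diagonal of $G_B$ is $g$, so Eq.~\eqref{eq:Grow} yields
\begin{equation}
 \frac1{N_n}\sum_B\Tr\phi(G_B)^2\le\frac1{N_n}\sum_B\Tr\phi(G_B)\le p^{-m/2}.
 \label{eq:phi}
\end{equation}

Let $J_B:\C^B\to\C^{N_n}$ be the inclusion, and put $K=G^{1/2}J_B$, so that $K^\dagger K=G_B$. The nonzero eigenvalues of $K(I-\phi(G_B))K^\dagger$ have the form $\min\{s,g+\xi\}$, with $s$ an eigenvalue of $G_B$. Multiplying on both sides by $G^{1/2}$ gives
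\[
 GJ_BJ_B^\dagger G\le(g+\xi)G+GJ_B\,\phi(G_B)J_B^\dagger G .
\]
The left side of Eq.~\eqref{eq:classes} equals $N_n^{-1}\sum_B\Tr(VM_BV^\dagger GJ_BJ_B^\dagger G)$, and $\sum_BVM_BV^\dagger\le I$. It is therefore at most
\[
 (g+\xi)g+\frac1{N_n}\sum_B\Tr\phi(G_B)+\frac1{N_n}\sum_B\Tr\bigl[(H_B-I)\phi(G_B)\bigr].
\]
By Eqs.~\eqref{eq:Hrow} and~\eqref{eq:phi} and Cauchy--Schwarz, this is $g^2+O(p^{-m/2})$. Proposition~\ref{prop:limit} completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:curve} and Corollary~\ref{cor:partial}}
Proposition~\ref{prop:limit} covers the tails and the case $\ell=0$. Let $\ell\ge1$, $m=n-\ell$, and $c=k-n-\ell$.

Propositions~\ref{prop:limit} and~\ref{prop:purify} give $\sqrt{P^*_{n,\ell,k}}\ge\sqrt{P_\infty(c)}-e$, where $0\le e=O(p^{-n/2}+p^{-(m+c)/2})$. Since $P_\infty(c)\le\min\{1,p^c\}$,
\[
 P^*_{n,\ell,k}\ge P_\infty(c)-2e\sqrt{P_\infty(c)}\ge P_\infty(c)-O(p^{-m/2}).
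\]

For the upper bound, let $B_\rho\subseteq\Stab_{n+\ell}$ be the set of stabilizer purifications of $\rho\in\Stab_{n,\ell}$. These sets are disjoint and satisfy the hypothesis of Proposition~\ref{prop:classes}. They have equal size by Clifford transitivity. Their union contains every state with maximally mixed reference marginal. Any other state has one of the $[2\ell]$ lines supported on the reference in its Lagrangian. A given line lies in a fraction $1/(p^{n+\ell}+1)$ of all Lagrangians, so the union has density at least $1-p^{-m}$. Apply an optimal POVM for $\Stab_{n,\ell}$ to the first $n$ qudits of each copy. Proposition~\ref{prop:classes} gives
\[
 (1-p^{-m})P^*_{n,\ell,k}\le P_\infty(c)+O(p^{-m/2}).
\]
This proves Eq.~\eqref{eq:main}.

For the corollary, identifying $x$ by the PGM and computing a report succeeds with probability at least $P^*_{n,k}$ on every state. Conversely, a fraction at most $[n-m]/(p^n+1)\le p^{-m}$ of the states have $L_x\cap W\ne0$. Every other state has $\dim(L_x\cap W^\perp)=m$, hence exactly one valid report. Group these states by their report and apply Proposition~\ref{prop:classes}. This bounds the average success, and so also the worst-case success. \qed

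\section{The circuit}
\label{app:circuit}
We use three standard kinds of efficient operation~\cite{NC,GR}.
\begin{enumerate}
\item An injection on strings that is computable and invertible in polynomial time.
\item An isometry of polynomial dimension whose entries are computable from a control register in time polynomial in the input size and the number of digits. It is applied as a product of two-level unitaries whose parameters are computed and then uncomputed.
\item Preparation of the uniform superposition over a nonempty set of strings, when the number of members with any given prefix is computable in polynomial time.
\end{enumerate}
Subspaces are stored in reduced echelon form, and all bases and complements are chosen by Gaussian elimination.

\subsection{Proof of Lemma~\ref{lem:block}}
Choose affine coordinates in which $Z(U)$ is a coordinate subspace. Inspecting monomials shows that the elements of $\cQ$ vanishing on $Z(U)$ are generated by the functions $(l+l')^2-l'^2$, with $l\in U$ and $l'\in\cV$. Thus $\eta$ descends to the restrictions to $Z(U)$ exactly when $U\le R_\eta$. These restrictions form the group $\Z_{\bar p}1\oplus\cQ_U$, and $\eta(1)$ is fixed. So such $\eta$ correspond bijectively to the characters $\zeta^{\eta}$ of $\cQ_U$, which proves the basis claim.

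The $k$th tensor power of Eq.~\eqref{eq:normal} is $|Z(U)|^{-k/2}\sum_{X:\,U_X\supseteq U}\zeta^{\eta_X(f)}\ket X$. Character orthogonality retains the tuples with $\eta_X=\eta$. Each has $U_X\in\cL_\eta$, and grouping by $U_X$ gives Eq.~\eqref{eq:block}. \qed

\subsection{Proof of Lemma~\ref{lem:fibre}}
View $X$ as the linear evaluation map $\cV\to\F_p^k$. The maps arising in this way are exactly those with $X1=\one$. The set $\cO_{\eta,U}$ consists of those with kernel $U$ and $q(Xl)=\eta(l^2)$ for all $l$. If $U,U'\in\cL_\eta$ have equal dimension, some automorphism of $\cV$ fixes $1$, maps $U$ to $U'$, and is the identity modulo $R_\eta$. Composition with it shows that $|\cO_{\eta,U}|=|\cO_{\eta,U'}|$.

Choose a basis $l_0=1,l_1,\dots,l_d$ of a complement of $U$, and put $x_i=Xl_i$. An element of $\cO_{\eta,U}$ is built by choosing $x_1,\dots,x_d$ in turn. The vector $x_i$ must lie outside the span of $x_0=\one,\dots,x_{i-1}$, and $\eta$ prescribes $q(x_i)$ and $x_i\cdot x_j$ for $j<i$.

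The number of choices for $x_i$ does not depend on the earlier choices. Indeed, by Fourier inversion, the number of solutions of the prescribed equations is a fixed linear combination of the sums
\[
 \sum_{x\in\F_p^k}\zeta^{aq(x)}\omega^{y\cdot x},\qquad a\in\Z_{\bar p},\quad y=\sum_{j<i}c_jx_j .
\]
If $a$ is a unit, completing the square shows that the sum depends only on $a$ and the prescribed value $q(y)$. If $a=0$, it is $p^k$ for $y=0$ and zero otherwise. If $p=a=2$, it is $2^k$ for $y=\one$ and zero otherwise. By linear independence, these conditions depend only on the $c_j$. The number of solutions inside the span, which must be subtracted, is also fixed by the prescribed values. Consequently $|\cO_{\eta,U}|$ is the product of the numbers of choices, and successive uniform choices give the uniform distribution.

The choices for $x_i$ with a given prefix are the solutions of one equation $q(x)=\text{const}$ on an affine subspace, less those on its intersection with the span. For $p=2$, the value of $x\cdot\one$ fixes the parity of $q(x)$, and the other bit of $q(x)$ is $\sum_{s<t}x_sx_t$, where $x_s$ now denotes a coordinate. For every $p$ we therefore only need to count the zeros of one quadratic polynomial over $\F_p$. Reduction to normal form does this in polynomial time~\cite[Ch.~6]{LN}. So $|\cO_{\eta,U}|$ is computable, and $\ket{\cO_{\eta,U}}$ can be prepared efficiently from $(\eta,U)$. To implement the stated isometry, compute $(\eta_X,U_X)$ into a new register and run this preparation backwards. \qed

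\subsection{Proof of Lemma~\ref{lem:chain}}
The space $R_\eta$ is computable by linear algebra. It is the radical of the polar form of $l\mapsto\eta(l^2)$, intersected for $p=2$ with the zeros of that map, which is additive on the radical.

First consider the lattice $\cL(R)$ of all subspaces of a $d$-dimensional space $R$. A \emph{chain of type $(d,i)$} is an orthonormal family $v_i,\dots,v_{d-i}$, with $v_j$ supported in dimension $j$ and
\[
 Ev_j=\sqrt{p^i[j+1-i][d-i-j]}\;v_{j+1}.
\]
We construct a basis of such chains by induction. For $d=0$ there is one chain, of type $(0,0)$.

\emph{Splitting.} Write $R=\langle e\rangle\oplus R'$. A subspace containing $e$ has the form $U\oplus\langle e\rangle$ with $U\le R'$. Any other subspace is the graph of a linear functional $\varphi$ on some $U\le R'$. For $v\in U$, put $\ket{U;v}=|U|^{-1/2}\sum_\varphi\omega^{\varphi(v)}\ket{\operatorname{graph}\varphi}$. With $U'$ running over the covers of $U$ in $R'$,
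\begin{equation}
 E\ket{U;v}=\sqrt p\sum_{U'}\ket{U';v}+\mathbb 1_{v=0}\,p^{\dim U/2}\ket{U\oplus\langle e\rangle},\qquad
 E\ket{U\oplus\langle e\rangle}=\sum_{U'}\ket{U'\oplus\langle e\rangle}.
 \label{eq:split}
\end{equation}
For each $v\ne0$, the vectors $\ket{U;v}$ span a copy of $\C[\cL(R'/\langle v\rangle)]$, with $E$ multiplied by $\sqrt p$ and dimensions raised by one. A chain of type $(d-2,i)$ there becomes a chain of type $(d,i+1)$.

\emph{Coupling.} The vectors $\ket{U;0}$ and $\ket{U\oplus\langle e\rangle}$ span two copies of $\C[\cL(R')]$. Take a chain of type $(d-1,i)$, put $L=d-2i$, and denote its two images by $u_s$ and $u'_s$, $0\le s<L$. By Eq.~\eqref{eq:split},
\[
 p^{-i/2}Eu_s=\sqrt{p[s+1][L-1-s]}\,u_{s+1}+p^{s/2}u'_s,\qquad
 p^{-i/2}Eu'_s=\sqrt{[s+1][L-1-s]}\,u'_{s+1}.
\]
Let $a_s=\sqrt{p^s[L-s]/[L]}$ and $b_s=\sqrt{[s]/[L]}$, so that $a_s^2+b_s^2=1$. Define
\begin{equation}
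 v^+_s=a_su_s+b_su'_{s-1}\quad(0\le s\le L),\qquad
 v^-_s=b_su_s-a_su'_{s-1}\quad(0<s<L).
 \label{eq:rotate}
\end{equation}
Using $[s+1]=[s]+p^s$ and $[L-s]=1+p[L-s-1]$, we find
\[
 Ev_s^+=\sqrt{p^i[s+1][L-s]}\,v^+_{s+1},\qquad Ev_s^-=\sqrt{p^{i+1}[s][L-1-s]}\,v^-_{s+1}.
\]
These are chains of types $(d,i)$ and $(d,i+1)$, the second being empty if $L=1$. This completes the induction.

\emph{Implementation.} A descending pass performs the splitting at most $d$ times. Each step stores either a vector $v\ne0$ or a bit distinguishing the two copies, and continues in $R'/\langle v\rangle$ or $R'$, respectively. It uses reversible linear algebra and Fourier transforms over $\F_p$. The pass ends at the zero space, with chain indices $(i,j)=(0,0)$.

An ascending pass reads the stored entries in reverse. At a vector, it increases $i$ and $j$ by one. At a bit, it applies the two-dimensional basis change~\eqref{eq:rotate}, updates $(i,j)$, and leaves the sign $\pm$ in place of the bit. The final list of entries is $\sigma$. It determines $i$, which can then be uncomputed. Both passes have at most $d$ efficient steps.

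If $1\notin R_\eta$, then $\cL_\eta=\cL(R_\eta)$ and we are done. If $1\in R_\eta$, split once with $e=1$. Only graphs belong to $\cL_\eta$, so the term $\ket{U\oplus\langle e\rangle}$ in Eq.~\eqref{eq:split} is absent. Thus $\C[\cL_\eta]=\bigoplus_{v\in R'}\C[\cL(R'/\langle v\rangle)]$, with $E$ multiplied by $\sqrt p$, and the construction applies to each summand. \qed

\subsection{Proof of Theorem~\ref{thm:circuit}}
Let $Y$ be the partial isometry $\ket{\eta,U}\mapsto\ket{\cO_{\eta,U}}$. An interval of length $j$ in $\cL_\eta$ has $[1][2]\cdots[j]$ maximal chains. So $\mathsf Z=\sum_{j\ge0}E^j/([1]\cdots[j])$ sends $\ket U$ to $\sum_{U'\supseteq U}\ket{U'}$. Lemmas~\ref{lem:block} and~\ref{lem:fibre} give
\[
 \Phi=Y\bigoplus_\eta D_\eta\,\mathsf Z\,D'.
\]
Here $D_\eta$ and $D'$ are diagonal, with entries $|\cO_{\eta,U}|^{1/2}$ and $|\cQ_U|^{1/2}|Z(U)|^{-k/2}$. Both depend on $U$ only through its dimension.

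All three factors preserve the span of each chain of Lemma~\ref{lem:chain}. On the chain $(\eta,\sigma)$ their product is a matrix of order at most $n+1$, whose entries are square roots of rationals computable in polynomial time. Delete the rows on which $D_\eta$ vanishes, and call the result $T_{\eta,\sigma}$. It has full row rank because $\mathsf ZD'$ is invertible. Hence the range of $\Phi$ is the span of the nonempty fibre states, and
\[
 V=\Bigl[\bigoplus_{\eta,\sigma}T_{\eta,\sigma}^\dagger\bigl(T_{\eta,\sigma}T_{\eta,\sigma}^\dagger\bigr)^{-1/2}\Bigr]Y^\dagger .
\]
The eigenvalues of $T_{\eta,\sigma}T_{\eta,\sigma}^\dagger$ are nonzero eigenvalues of $H$. By Theorem~\ref{thm:spectrum} they lie in $[1/4,N_n]$, and $\log N_n=O(n^2)$. Each isometry in the direct sum can therefore be computed to $b$ digits in time $\operatorname{poly}(n,k,b)$, and so is efficient.

The circuit applies the fibre compression $Y^\dagger$, the chain transform, these small isometries, and the inverse chain transform. It then applies the Fourier transform over $\cQ_U$, controlled on $U$, and measures $(U,f)$. In affine coordinates on $Z(U)$, the group $\cQ_U$ is an explicit product of $O(n^2)$ cyclic groups of order $p$ or $\bar p$, so this step is efficient too. Without approximation, the five stages implement $V$ on the range of $\Phi$. Implementing each to accuracy $\varepsilon/5$ changes the output state by at most $\varepsilon$ in norm, and hence the output distribution by at most $\varepsilon$ in total variation. \qed

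\end{document}
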